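\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{The optimality of the Pad\'e iterations for the matrix sign function follows from two counts of zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greco, Iannazzo and Poloni characterized the Pad\'e iterations for the sign function and their reciprocals as the rational iterations that reach a prescribed order with the least sum of the degrees of numerator and denominator. Their theorem is proved here in full by counting the zeros of two polynomials.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The function $\sign(z)$ equals $1$ on the open right half-plane and $-1$ on the open left half-plane. It extends to every square matrix whose spectrum avoids the imaginary axis, and in this form it is used to solve algebraic Riccati equations and to compute matrix square roots and polar decompositions \cite{higham}.

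The sign is often computed by iterating a rational function for which $1$ and $-1$ are attractive fixed points. Kenney and Laub \cite{kl} drew a family of such functions from the identity
\begin{equation}\label{eq:sign}
  \sign(z)=z\,f(1-z^2),\qquad f(\xi)=(1-\xi)^{-1/2},
\end{equation}
by replacing $f$ with a Pad\'e approximant. For integers $\mu,\nu\ge0$, the $(\mu,\nu)$ approximant is the rational function $R_{\mu\nu}=P/Q$ such that $\deg P\le\mu$, $\deg Q\le\nu$, $Q(0)\ne0$ and
\begin{equation}\label{eq:pade}
  R_{\mu\nu}(\xi)=f(\xi)+O(\xi^{\mu+\nu+1})\qquad\text{as }\xi\to0.
\end{equation}
For $\mu+\nu\ge1$, the \emph{Pad\'e iterations} and the \emph{reciprocal Pad\'e iterations} are given, respectively, by
\begin{equation}\label{eq:family}
  \varphi_{2\mu+1,2\nu}(z)=z\,R_{\mu\nu}(1-z^2),\qquad
  \varphi_{2\nu,2\mu+1}(z)=\frac1{\varphi_{2\mu+1,2\nu}(z)}.
\end{equation}
This defines $\varphi_{mn}$ for all $m,n\ge0$ with $m+n$ odd and at least $3$. By construction, its numerator has degree at most $m$ and its denominator has degree at most $n$. For example, $\varphi_{2,1}(z)=(z^2+1)/(2z)$ is Newton's iteration and $\varphi_{3,0}(z)=z(3-z^2)/2$ is the Newton--Schulz iteration. Some members of these families were found earlier by Howland \cite{howland}; see \cite{gip} for their history.

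Greco, Iannazzo and Poloni \cite[Theorem 1]{gip} showed that the two families are singled out by an extremal property.

\begin{theorem}\label{thm:main}
Let $s>1$ be an integer and let $\varphi=a/b$, where $a$ and $b$ are coprime complex polynomials. Then $\varphi$ is one of the functions $\varphi_{mn}$ with $m,n\ge0$ and $m+n=2s-1$ if and only if both of the following hold:
\begin{enumerate}
\item[\textbf{\emph{O1}}] the iteration $z_{k+1}=\varphi(z_k)$ has order of local convergence at least $s$ at $1$ and at $-1$;
\item[\textbf{\emph{O2}}] $\deg a+\deg b\le\deg\widetilde a+\deg\widetilde b$ for all polynomials $\widetilde a,\widetilde b$ such that $\widetilde a/\widetilde b$ satisfies \textbf{\emph{O1}}.
\end{enumerate}
Each of these $\varphi_{mn}$ has order exactly $s$ at both points. In lowest terms, its numerator has degree $m$ and its denominator has degree $n$.
\end{theorem}

The proof in \cite{gip}, the only earlier one known to us, rewrites \textbf{O1} as a linear system in the derivatives of $a$ and $b$. It then establishes four claims by a joint induction on $s$: a bound on the degrees, and the existence, uniqueness and exact order of the extremal solutions. These solutions are built by repeated integration, and the induction has to include degenerate pairs in which one polynomial is zero. Finally, the resulting family is identified with \eqref{eq:family}.

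The proof below needs no induction and no auxiliary family. Counting the zeros of $\varphi'$ gives the minimality, the exact order and the exact degrees at once. Counting the zeros of $\varphi-\varphi_{mn}$ gives the uniqueness.

Both devices are classical, and our contribution is the observation that they suffice. The first is an elementary form of the Riemann--Hurwitz count of critical points, familiar from proofs of the Mason--Stothers theorem \cite{snyder}. The second is the usual argument for the uniqueness of Pad\'e approximants and rational interpolants \cite{bgm}. The verification of \textbf{O1} from \eqref{eq:pade} is the one in \cite{gip}. Among related results, Karp and Lin \cite{karplin} used hypergeometric identities to obtain a formula that gives the derivative of the Pad\'e iteration function when $\mu\ge\nu-1\ge0$. Uniqueness theorems for rational maps ramified at three points, which here would be $1$, $-1$ and $\infty$, have been derived from Schubert calculus \cite[Theorem 4.2]{osserman} and from Riemann's existence theorem \cite[Proposition 2.3]{belyi}. None of these related results is used below.

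It remains to fix the terminology. If $z_*\in\mathbb C$ is a fixed point of a nonconstant rational function $\varphi$, the \emph{order} of $\varphi$ at $z_*$ is the multiplicity $r\ge1$ of $z_*$ as a zero of $\varphi(z)-z_*$. Equivalently, $|\varphi(z)-z_*|$ lies between two positive multiples of $|z-z_*|^r$ near $z_*$. For $r>1$ this is the usual meaning of local convergence with order $r$. Thus \textbf{O1} says precisely that
\begin{equation}\label{eq:order}
  \varphi(z)=\pm1+O\bigl((z\mp1)^s\bigr)\qquad\text{as }z\to\pm1,
\end{equation}
for both the upper and the lower signs.

\section{Proof of Theorem \ref{thm:main}}

We first bound the orders of any iteration in terms of its degrees. We then see that the functions $\varphi_{mn}$ attain the bound, and that no other function satisfying \textbf{O1} has the same sum of degrees.

\begin{lemma}\label{lem:count}
Let $a$ and $b$ be polynomials, not necessarily coprime, such that $\varphi=a/b$ fixes $1$ and $-1$, with orders $r_+$ and $r_-$. Then
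\[
  r_++r_--1\le\deg a+\deg b.
\]
\end{lemma}

\noindent{\em Proof.}
Since $\varphi(1)\ne\varphi(-1)$, the function $\varphi$ is not constant. Hence
\[
  a'b-ab'=b^2\varphi'
\]
is a nonzero polynomial. By the left-hand side, its degree is at most $\deg a+\deg b-1$. By the right-hand side, it is divisible by $(z-1)^{r_+-1}(z+1)^{r_--1}$. Comparing degrees gives the claim.
\hfill$\square$\bigskip

\noindent{\em Proof of Theorem~\ref{thm:main}.}
Let $m,n\ge0$ and $m+n=2s-1$. If $m=2\mu+1$ and $n=2\nu$, then $\mu+\nu+1=s$, and \eqref{eq:sign} and \eqref{eq:pade} give
\begin{equation}\label{eq:subst}
  \varphi_{mn}(z)=\sign(z)+O\bigl((1-z^2)^s\bigr)\qquad\text{as }z\to\pm1,
\end{equation}
which is \eqref{eq:order}. Since \eqref{eq:order} is preserved by taking reciprocals, $\varphi_{mn}$ satisfies \textbf{O1} for even $m$ too.

Write $\varphi_{mn}=p/q$ in lowest terms, so that $\deg p\le m$ and $\deg q\le n$, and let $r_+,r_-\ge s$ be its orders at $1$ and $-1$. By Lemma~\ref{lem:count},
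\[
  2s-1\le r_++r_--1\le\deg p+\deg q\le m+n=2s-1.
\]
Equality holds throughout, so $r_+=r_-=s$, $\deg p=m$ and $\deg q=n$. By the same lemma, every quotient satisfying \textbf{O1} has sum of degrees at least $2s-1$. The least possible sum is therefore $2s-1$, and $\varphi_{mn}$ satisfies \textbf{O2}.

Conversely, let $\varphi=a/b$ satisfy \textbf{O1} and \textbf{O2}, and put $m=\deg a$, $n=\deg b$. By what we have just shown, $m+n=2s-1$. With $\varphi_{mn}=p/q$ as above, consider the polynomial
\[
  aq-bp=bq\,(\varphi-\varphi_{mn}).
\]
By the left-hand side, its degree is at most $m+n=2s-1$. By the right-hand side, it is divisible by $(z-1)^s(z+1)^s$, because $\varphi$ and $\varphi_{mn}$ both satisfy \eqref{eq:order}. Hence it is zero, and $\varphi=\varphi_{mn}$.
\hfill$\square$\bigskip

\noindent{\em Remark.}
The statement of the theorem, here as in \cite{gip}, presupposes the classical fact that the approximants $R_{\mu\nu}$ exist. This too follows from Lemma~\ref{lem:count}, so nothing has to be imported from Pad\'e theory.

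Put $s=\mu+\nu+1$. For $\deg P\le\mu$ and $\deg Q\le\nu$, the condition $P-fQ=O(\xi^s)$ consists of $s$ homogeneous linear equations in $s+1$ coefficients, so it has a solution $(P,Q)\ne(0,0)$. Here $Q\ne0$, since otherwise $\deg P<s$ would force $P=0$. Let $\xi^j$ be the highest power of $\xi$ dividing $Q$. As $j\le\nu<s$, it divides $P$ as well, and $P/Q=f+O(\xi^{s-j})$. As in \eqref{eq:subst}, the function $zP(1-z^2)/Q(1-z^2)$ fixes $1$ and $-1$ with orders at least $s-j\ge1$. After the common factor $(1-z^2)^j$ is cancelled, its sum of degrees is at most $2s-1-4j$. Lemma~\ref{lem:count} gives $2(s-j)-1\le2s-1-4j$, so $j=0$. Thus $Q(0)\ne0$ and $P/Q$ satisfies \eqref{eq:pade}. The approximant is unique, since for two such quotients $P_1Q_2-P_2Q_1$ is divisible by $\xi^s$ and has degree less than $s$.

\end{document}
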